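\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\nd}{\mathsf{d}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\ns}{\mathsf{s}}
\newcommand{\np}{\mathsf{p}}
\newcommand{\nq}{\mathsf{q}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Proximity Bound for the Bike-Dock Reallocation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far an optimal solution of the scaled dock re-allocation problem can be from the optimal solutions of the original problem. For $n$ stations and scaling parameter $\lambda$, Shioura (2024) gave the upper bound $10n\lambda$ on the $\ell_1$-distance between the dock allocations. We prove that the worst-case distance is exactly $(6n-8)(\lambda-1)$ for all $n\ge3$ and $\lambda\ge1$. We also determine the exact bound in the $\ell_\infty$-norm and the exact bounds for bikes and for open docks. The same bounds hold when the limit on dock moves is replaced by any laminar system of regional constraints.
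\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{dock re-allocation problem} of Freund, Henderson, and Shmoys \cite{FHS}. In this nonlinear integer program, the operator of a bike sharing system moves a limited number of docks between stations so that fewer users find a station empty or full.

Let $N=\{1,\dots,n\}$ be the set of stations. Station $i$ receives $d(i)$ open docks and $b(i)$ docks holding a bike, so its capacity is $x(i)=d(i)+b(i)$. The expected number of users it fails to serve is $c_i(d(i),b(i))$, where $c_i:\Z_+^2\to\R$ is multimodular (the definition is recalled in Section~\ref{sec:statement}). For a vector $y$ and $S\subseteq N$, write $y(S)=\sum_{i\in S}y(i)$. Let $(\bar d,\bar b)$ be the current allocation, and put $\bar x=\bar d+\bar b$, $D=\bar d(N)$, and $B=\bar b(N)$. Given capacity bounds $\ell,u$ and the number $\gamma\in\Z_+$ of docks that may be moved, the problem is
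\[
\begin{array}{l|ll}
(\DR) & \text{Minimize} & c(d,b)=\sum_{i\in N}c_i(d(i),b(i))\\
& \text{subject to} & x(N)=D+B,\quad b(N)\le B,\\
& & \|x-\bar x\|_1\le 2\gamma,\\
& & \ell\le x\le u,\quad x=d+b,\quad d,b\in\Z_+^n.
\end{array}
\]
Throughout, $x^*$ stands for $d^*+b^*$ and $x'$ stands for $d'+b'$.

Freund et al.\ \cite{FHS} solve DR in polynomial time by proximity scaling (see \cite{HS,MT} for this technique). Their algorithm passes through scaled problems $\DR(\lambda)$, in which each variable is confined to one residue class modulo $\lambda$. Its analysis requires a bound on the distance between optimal solutions of $\DR(\lambda)$ and of DR, and they prove the bound $16n^6(n+4)\lambda$. For the problem without the $\ell_1$-distance constraint, Shioura \cite[Section 6.4]{S22} obtained $8n\lambda$. For the full problem, the best bound we know of is the following.

\begin{proposition}[Shioura \cite{S24}]\label{prop:old}
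For every optimal solution $(d,b)$ of $\DR(\lambda)$, some optimal solution $(d^*,b^*)$ of $\DR$ satisfies $\|x^*-x\|_1\le 10n\lambda$.
\end{proposition}

\noindent
More precisely, the proof in \cite{S24} is carried out for a reformulation $\DR'$, in which the sign of each $x(i)-\bar x(i)$ is fixed before the problem is scaled. No lower bound is given there.

Our purpose is to determine the worst-case distance exactly.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\lambda\ge1$. For every optimal solution $(d,b)$ of $\DR(\lambda)$, some optimal solution $(d^*,b^*)$ of $\DR$ satisfies
\[
\|x^*-x\|_1\le(6n-8)(\lambda-1).
\]
For every such $n$ and $\lambda$, there is an instance in which both optimal solutions are unique and equality holds.
\end{theorem}

\noindent
The theorem holds for $\DR'$ and also for DR itself with arbitrary residue classes. In the latter setting, $x(i)$ and $x^*(i)$ may lie on opposite sides of $\bar x(i)$. For $\lambda=2$, which corresponds to one phase of a scaling algorithm, the bound drops from $20n$ to $6n-8$. The $\ell_\infty$-bound used in the algorithm of \cite{S24} drops from $20n$ to $2n-1$, which is again exact.

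Our proof starts from the exchange argument of \cite{S22,S24}, which uses the dock moves of \cite{FHS}. Splitting the difference of two solutions into sign-compatible elementary vectors is also a classical idea (see, e.g., \cite{HS}). We represent this difference as a circulation in a network with only $2n-1$ independent cycles, and we count cycles instead of estimating coordinates one at a time. The same network yields the extremal instances.

\begin{remark}
The lower bound shows that the order $n\lambda$ cannot be reduced. In particular, the asymptotic running times in \cite{S24} cannot be improved merely by inserting a better proximity bound. This remains so if the $c_i$ are required to be user dissatisfaction functions of actual demand distributions; see Appendix~\ref{sec:udf}.
\end{remark}

\section{Exact Proximity Theorem for Problem DR}\label{sec:statement}

This section gives the full statements. We call the six vectors
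\[
(1,0),\quad(0,1),\quad(-1,1),\quad(-1,0),\quad(0,-1),\quad(1,-1)
\]
\emph{directions}, and regard them as cyclically ordered. A function $c_i:\Z_+^2\to\R$ is \emph{multimodular} if
\begin{equation}\label{eq:mm}
c_i(y+r)-c_i(y)\le c_i(y+r'+r)-c_i(y+r')
\end{equation}
whenever $r,r'$ are adjacent directions and the four arguments lie in $\Z_+^2$. Opposite pairs of directions give the same condition, so these are the three inequalities used in \cite{FHS,S24}.

We treat a second problem alongside DR. Let $\cL$ be a laminar family of nonempty proper subsets of $N$; that is, any two members are disjoint or nested. The problem $\DR_\cL$ is obtained from DR by replacing the $\ell_1$-distance constraint with
\[
\ell_S\le x(S)\le u_S\qquad(S\in\cL).
\]
Here infinite bounds are allowed, and $D,B$ may be any integers. For $\cL=\emptyset$ we get the problem without the $\ell_1$-distance constraint.

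The problem $\DR'$ of \cite{S24} is also of this form. It is built from an optimal solution $(d^\bullet,b^\bullet)$ of $\DR_\emptyset$ whose dock allocation $x^\bullet$ is nearest to $\bar x$, in the case $\|x^\bullet-\bar x\|_1>2\gamma$. Let $P^\bullet=\{i\mid x^\bullet(i)>\bar x(i)\}$. Then $\DR'$ adds to DR the bounds $x(i)\ge\bar x(i)$ for $i\in P^\bullet$ and $x(i)\le\bar x(i)$ for $i\notin P^\bullet$. Under these bounds, the $\ell_1$-distance constraint becomes $x(P^\bullet)\le\bar x(P^\bullet)+\gamma$. Thus $\DR'$ is an instance of $\DR_\cL$ with $\cL=\{P^\bullet\}$.

Let $\Pi$ be DR or $\DR_\cL$, and fix any $\tilde d,\tilde b\in\Z^n$. For a positive integer $\lambda$, the scaled problem $\Pi(\lambda)$ is $\Pi$ with the extra constraints
\[
d(i)\equiv\tilde d(i),\quad b(i)\equiv\tilde b(i)\pmod\lambda\qquad(i\in N).
\]
We always assume that the scaled problem is feasible.

\begin{theorem}\label{thm:upper}
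Let $n\ge2$, and let $\Pi$ be $\DR$ or $\DR_\cL$. For every optimal solution $(d,b)$ of $\Pi(\lambda)$, there is an optimal solution $(d^*,b^*)$ of $\Pi$ such that
\begin{align}
\|x^*-x\|_1&\le\max\{6n-8,\ 4n-2\}\,(\lambda-1),\label{eq:x1}\\
\|d^*-d\|_1,\ \|b^*-b\|_1&\le(4n-3)(\lambda-1),\label{eq:db1}\\
\|x^*-x\|_\infty,\ \|d^*-d\|_\infty,\ \|b^*-b\|_\infty&\le(2n-1)(\lambda-1).\label{eq:inf}
\end{align}
Conversely, for every optimal solution $(d^*,b^*)$ of $\Pi$, some optimal solution $(d,b)$ of $\Pi(\lambda)$ satisfies these inequalities. For $\Pi=\DR_\emptyset$, the right-hand side of \eqref{eq:x1} can be replaced by $(4n-2)(\lambda-1)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\lambda\ge1$, and $\tilde d=\tilde b=0$. Each of the six bounds in \eqref{eq:x1}--\eqref{eq:inf} is attained by an instance of $\DR$, and by an instance of $\DR_\cL$, whose scaled and unscaled optimal solutions are unique. The bound $(4n-2)(\lambda-1)$ for $\DR_\emptyset$ is attained in the same sense, and so is \eqref{eq:x1} for $\DR'$ when $n\ge3$.
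\end{theorem}

\noindent
These theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Since $6n-8\ge4n-2$ for $n\ge3$, they imply Theorem~\ref{thm:main}. We can also compare two scales.

\begin{corollary}
Let $n\ge3$, and let $\lambda,\nu$ be positive integers. For every optimal solution $(d,b)$ of $\DR_\cL(\lambda\nu)$, some optimal solution $(d^*,b^*)$ of $\DR_\cL(\lambda)$ satisfies
\[
\|x^*-x\|_1\le(6n-8)\lambda(\nu-1),\qquad\|x^*-x\|_\infty\le(2n-1)\lambda(\nu-1).
\]
\end{corollary}

\begin{proof}
Write each variable as its least nonnegative residue plus $\lambda$ times a new variable. Summing \eqref{eq:mm} over a $\lambda\times\lambda$ parallelogram shows that the costs are multimodular in the new variables. After rounding the bounds, $\DR_\cL(\lambda)$ is therefore an instance of $\DR_\cL$. Apply Theorem~\ref{thm:upper} to it with parameter $\nu$.
\end{proof}

\section{Proof of Upper Bounds}\label{sec:upper}

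\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:outline}

Let $(d,b)$ and $(d^*,b^*)$ be optimal for $\Pi(\lambda)$ and $\Pi$, respectively. One of them is given, and we choose the other to minimize
\begin{equation}\label{eq:dist}
\|d^*-d\|_1+\|b^*-b\|_1.
\end{equation}
Put
\[
\mu=\lambda-1,\qquad\delta=x^*-x,\qquad H=\tfrac12\|\delta\|_1,\qquad\beta=b^*(N)-b(N).
\]

For $\Pi=\DR$ we need some further notation. Let $g(y)=\frac12\|y-\bar x\|_1$, and let $t=\gamma-g(x)$. Since $x(N)=\bar x(N)$, the slack $t$ is a nonnegative integer. Walk from $x(i)$ to $x^*(i)$ in $|\delta(i)|$ unit steps. For some $e(i)\in\{0,\dots,|\delta(i)|\}$, the first $e(i)$ steps approach $\bar x(i)$ and the remaining steps move away from it. Hence $g(x^*)-g(x)=H-e(N)$, and $g(x^*)\le\gamma$ gives
\begin{equation}\label{eq:He}
H\le t+e(N).
\end{equation}
Call station $i$ \emph{inward} if $e(i)=|\delta(i)|$, and \emph{outward} otherwise. Let $P$ consist of the outward stations with $\delta(i)>0$ and the inward stations with $\delta(i)<0$, and put $Q=N\setminus P$. Then
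\begin{equation}\label{eq:deltaP}
2\delta(P)=\delta(P)-\delta(Q)
=\sum_{i\text{ outward}}|\delta(i)|-\sum_{i\text{ inward}}|\delta(i)|
\ge2\bigl(g(x^*)-g(x)\bigr).
\end{equation}

We now define a directed multigraph $G$ with weights $w(a)\in\Z_+$. Its nodes are two special nodes $\nd,\nb$ and the nodes of a rooted tree, called \emph{hubs}. Each station $i$ is assigned to a hub $\ns_i$, as follows.
\begin{itemize}
\item For $\DR_\cL$, the tree is the inclusion tree of $\cL\cup\{N\}$, and $\ns_i$ is the smallest member containing $i$.
\item For DR, the tree has a root $\nq$ with one child $\np$. We set $\ns_i=\np$ for $i\in P$ and $\ns_i=\nq$ for $i\in Q$.
\end{itemize}
There are three kinds of arcs. Arcs of weight zero are kept.

\emph{Station arcs.} Two adjacent directions form a basis of $\Z^2$, and the six cones they span cover the plane. For each station $i$, we can therefore fix adjacent directions $r,r'$ and $\omega,\omega'\in\Z_+$ with
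\begin{equation}\label{eq:cone}
(d^*(i)-d(i),\ b^*(i)-b(i))=\omega r+\omega'r'.
\end{equation}
Station $i$ owns the two arcs that correspond to $r$ and $r'$ in the following table, with weights $\omega$ and $\omega'$.
\[
\begin{array}{c|cccccc}
\text{direction}&(1,0)&(0,1)&(-1,1)&(-1,0)&(0,-1)&(1,-1)\\ \hline
\text{arc}&\ns_i\to\nd&\ns_i\to\nb&\nd\to\nb&\nd\to\ns_i&\nb\to\ns_i&\nb\to\nd\\
\text{type}&\ns\nd&\ns\nb&\nd\nb&\nd\ns&\nb\ns&\nb\nd
\end{array}
\]
We shall often use the fact that \emph{the two arcs of a station have a common tail or a common head}. Station arcs incident to a hub are called \emph{dock arcs}.

\emph{The bike arc.} This arc has weight $|\beta|$. It is $\nb\to\nd$ (type $\nb\nd$) if $\beta\ge0$, and $\nd\to\nb$ (type $\nd\nb$) otherwise.

\emph{Tree arcs.} For each non-root hub, let $S$ be the set of stations assigned to it or to its descendants. An arc of weight $|\delta(S)|$ joins the hub and its parent. It leaves the parent if $\delta(S)\ge0$ and enters the parent otherwise.

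The arcs of station $i$ carry a net amount $\delta(i)$ out of $\ns_i$, a net amount $d^*(i)-d(i)$ into $\nd$, and a net amount $b^*(i)-b(i)$ into $\nb$. Since $\delta(N)=0$, the weights $w$ form a circulation. Let $T(v)$ be the total weight entering a node $v$, which equals the total weight leaving it.

There is no cancellation within a station. Thus $|\delta(i)|$, $|d^*(i)-d(i)|$, and $|b^*(i)-b(i)|$ are the total weights of the arcs of $i$ at $\ns_i$, $\nd$, and $\nb$, respectively. It follows that
\begin{gather}
|\delta(i)|\le T(\ns_i),\qquad\|d^*-d\|_\infty\le T(\nd),\qquad\|b^*-b\|_\infty\le T(\nb),\label{eq:T1}\\
\|d^*-d\|_1=2T(\nd)-|\beta|,\qquad\|b^*-b\|_1=2T(\nb)-|\beta|.\label{eq:T2}
\end{gather}
Writing $W_\tau$ for the total weight of the arcs of type $\tau$, we also have
\begin{equation}\label{eq:HW}
H=W_{\ns\nd}+W_{\ns\nb}=W_{\nd\ns}+W_{\nb\ns}.
\end{equation}

An arc is \emph{heavy} if its weight is at least $\lambda$, and \emph{light} otherwise. There is one exception: for $\Pi=\DR$, the tree arc is neither heavy nor light. The stations owning heavy arcs of the six types form the six sets $I_1,\dots,I_6$ of \cite{S24}. Paths and cycles are always directed and simple, and are called heavy if all their arcs are heavy.

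Optimality is used only in the next lemma, which is proved in Section~\ref{sec:exchange}.

\begin{lemma}\label{lem:exchange}
{\rm(i)} There is no heavy cycle.\\
{\rm(ii)} Let $\Pi=\DR$. If there is a heavy path from $\nq$ to $\np$, then $\delta(P)\ge0$.\\
{\rm(iii)} Let $\Pi=\DR$. If a heavy path from $\np$ to $\nq$ starts with an arc of station $i$ and ends with an arc of station $j$, then $t+e(i)+e(j)\le\mu$.
\end{lemma}

The following two lemmas turn this information into bounds. They are proved in Sections~\ref{sec:count} and~\ref{sec:path}. Put
\[
\rho=(2n-2)\mu+\min\{\mu,|\beta|\}.
\]

\begin{lemma}\label{lem:count}
Suppose that some acyclic set $A$ of arcs contains every arc of weight at least $\lambda$. Then $T(v)\le\rho$ for every node $v$, and $H\le\rho+\max\{n-3,0\}\mu$.
\end{lemma}

\begin{lemma}\label{lem:path}
Let $\Pi=\DR$, and suppose that there is a heavy path from $\np$ to $\nq$. Then $T(\nd),T(\nb)\le\rho$, $\|\delta\|_\infty\le(2n-1)\mu$, and $H\le(3n-4)\mu$.
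\end{lemma}

One of these two lemmas always applies. For $\DR_\cL$, take $A$ to be the set of heavy arcs. For DR, suppose that there is no heavy path from $\np$ to $\nq$, and let $A$ consist of the heavy arcs and the tree arc. By Lemma~\ref{lem:exchange}~(i), a cycle in $A$ must use the tree arc. If this arc is $\nq\to\np$, our supposition excludes such a cycle. If it is $\np\to\nq$, then $\delta(P)<0$, and Lemma~\ref{lem:exchange}~(ii) excludes it. So $A$ is acyclic.

We have $\rho\le(2n-1)\mu$ and $2\rho-|\beta|\le(4n-3)\mu$. Hence either lemma, combined with \eqref{eq:T1} and \eqref{eq:T2}, gives \eqref{eq:x1}--\eqref{eq:inf}. For $\DR_\emptyset$ there is a single hub $v$, so $H=T(v)\le(2n-1)\mu$. Theorem~\ref{thm:upper} follows.

\subsection{Proof of Lemma \ref{lem:exchange}}\label{sec:exchange}

Write $\Delta_rc_i(y)=c_i(y+r)-c_i(y)$. We first check that $c_i$ is convex along each direction $r$. It suffices to consider $r\in\{(1,0),(0,1),(-1,1)\}$. Such an $r$ is the sum of its two neighbors $r_1,r_2$, where $r_1$ can be taken nonnegative. If $y,y+2r\in\Z_+^2$, then two applications of \eqref{eq:mm} give
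\[
\Delta_rc_i(y)\le\Delta_rc_i(y+r_1)\le\Delta_rc_i(y+r_1+r_2)=\Delta_rc_i(y+r).
\]

Now let $y=(d(i),b(i))$ and $y^*=(d^*(i),b^*(i))$. With the notation of \eqref{eq:cone}, consider the parallelogram
\[
\{y+\alpha r+\alpha'r'\mid0\le\alpha\le\omega,\ 0\le\alpha'\le\omega'\}.
\]
On it, each coordinate and the sum of the two coordinates stay between their values at $y$ and $y^*$. Its integer points therefore satisfy the nonnegativity and capacity constraints of station $i$. By \eqref{eq:mm} and convexity, $\Delta_rc_i$ is nondecreasing in $\alpha$ and in $\alpha'$. If $\omega\ge\lambda$, we obtain
\begin{equation}\label{eq:station}
c_i(y+\lambda r)-c_i(y)=\sum_{\alpha=0}^{\lambda-1}\Delta_rc_i(y+\alpha r)\le\lambda\bigl(c_i(y^*)-c_i(y^*-r)\bigr).
\end{equation}

Let $C$ be a heavy cycle or, for $\Pi=\DR$, a heavy path from one hub to the other. It contains at most one arc of each station. It contains at least one station arc, since the other arcs form a forest and the tree arc of DR is not heavy. Define $z=(z_d,z_b)\ne0$ by letting $(z_d(i),z_b(i))$ be the direction of the arc of $i$ on $C$, or $(0,0)$ if there is no such arc. Put $z_x=z_d+z_b$. Summing \eqref{eq:station} gives
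\[
c\bigl((d,b)+\lambda z\bigr)-c(d,b)\le\lambda\Bigl(c(d^*,b^*)-c\bigl((d^*,b^*)-z\bigr)\Bigr).
\]
Suppose that $(d,b)+\lambda z$ and $(d^*,b^*)-z$ are both feasible for $\Pi$. The first is then feasible for $\Pi(\lambda)$, so the left-hand side is nonnegative, while the right-hand side is nonpositive. Both new solutions are thus optimal for their problems. Substituting either one decreases \eqref{eq:dist}, contrary to our choice. Hence
\begin{equation}\label{eq:infeasible}
(d,b)+\lambda z\ \text{ and }\ (d^*,b^*)-z\ \text{ are not both feasible for }\Pi.
\end{equation}

We examine the constraints in turn. Those of the individual stations hold by the parallelogram property. As $C$ enters and leaves $\{\nd,\nb\}$ equally often, $z_x(N)=0$. If $C$ avoids the bike arc, then $z_b(N)=0$. Otherwise $|\beta|\ge\lambda$ and $z_b(N)$ is the sign of $\beta$, so both new bike totals lie between $b(N)$ and $b^*(N)$.

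For $\DR_\cL$, the same reasoning applies to each $S\in\cL$. Either $z_x(S)=0$, or $C$ uses the tree arc of $S$, in which case $|\delta(S)|\ge\lambda$ and $z_x(S)$ is the sign of $\delta(S)$. Thus all constraints hold, contradicting \eqref{eq:infeasible}. This proves (i) for $\DR_\cL$.

For DR, only the $\ell_1$-distance constraint remains. Let $O$ and $I$ be the sets of outward and inward stations with a dock arc on $C$, and put $\kappa=(|O|-|I|)/2$. Each of these stations $h$ has $|\delta(h)|\ge\lambda$. The definition of $e$ gives
\[
g(x+\lambda z_x)=g(x)+\lambda\kappa-\sum_{h\in O}\min\{e(h),\lambda\},\qquad g(x^*-z_x)=g(x^*)-\kappa.
\]
By \eqref{eq:infeasible}, one of these two values exceeds $\gamma$. By the definition of $P$, a heavy dock arc belongs to an outward station if it leaves $\np$ or enters $\nq$, and to an inward station otherwise.

If $C$ is a cycle, then $\kappa=0$ and neither value exceeds $\gamma$. This proves (i). If $C$ runs from $\nq$ to $\np$, then $\kappa=-1$, so the second value must exceed $\gamma$. Thus $g(x^*)=\gamma\ge g(x)$, and \eqref{eq:deltaP} yields (ii). If $C$ runs from $\np$ to $\nq$, then $\kappa=1$ and $O=\{i,j\}$, so the first value must exceed $\gamma$. This means
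\[
t+\min\{e(i),\lambda\}+\min\{e(j),\lambda\}<\lambda,
\]
which yields (iii). \qed

\subsection{Proof of Lemma \ref{lem:count}}\label{sec:count}

A \emph{packing} is a family of cycles, possibly with repetitions, that uses each arc $a$ at most $w(a)$ times. We rely on the following observation.
\begin{quote}
$(*)$ Consider a weakly connected digraph with $m$ arcs and $k$ nodes, in which all arcs outside some acyclic set have weight at most $\mu$. Then every packing has at most $(m-k+1)\mu$ members.
\end{quote}
To see this, repeatedly add to the acyclic set an arc joining two of its weak components. This creates no cycle and ends with a set of at least $k-1$ arcs. Every cycle uses one of the at most $m-k+1$ remaining arcs, which proves $(*)$.

Write the circulation $w$ as a sum of $K$ unit flows along cycles, with $K$ as large as possible. If there are $\eta$ hubs, then $G$ has $\eta+2$ nodes and $2n+\eta$ arcs. It is weakly connected even without the bike arc, because the two arcs of a station $i$ connect $\ns_i$, $\nd$, and $\nb$. Applying $(*)$ to $G$ gives $K\le(2n-1)\mu$. Applying it after deleting the bike arc gives $K-|\beta|\le(2n-2)\mu$. Therefore $T(v)\le K\le\rho$ for every $v$.

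A cycle has at most two arcs of types $\ns\nd$ and $\ns\nb$ in total. Call it \emph{long} if it has two, and let $K'$ be the number of long cycles in the decomposition. By \eqref{eq:HW}, $H\le K+K'$. It remains to prove that $K'\le(n-3)\mu$ whenever $K'>0$.

A long cycle consists of a path from $\nd$ to $\nb$, its \emph{first half}, and a path from $\nb$ to $\nd$, its \emph{second half}. Both halves pass through hubs. We claim that no hub $v$ lies on the first half of one long cycle of the decomposition and on the second half of another. Otherwise, cut these two halves at $v$ and reassemble them into a closed walk through $\nd$ and a closed walk through $\nb$. The two remaining halves form a third closed walk. Two cycles of the decomposition could then be replaced by at least three, contrary to the maximality of $K$.

The set $A$ cannot contain paths in both directions between $\nd$ and $\nb$. As the argument is symmetric in these nodes, assume that $A$ has no path from $\nd$ to $\nb$. Take any second half. Its first arc $\nb\to\ns_i$ and last arc $\ns_j\to\nd$ share neither tail nor head, so they belong to different stations $i$ and $j$. By the claim, all first halves avoid $\ns_i$ and $\ns_j$.

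The first halves therefore lie in the subgraph $G'$ formed by the tree arcs and by the arcs of types $\nd\ns$ and $\ns\nb$ of the stations other than $i,j$. A station owns at most one arc of these two types, so $G'$ has at most $(\eta-1)+(n-2)$ arcs. Identify $\nd$ with $\nb$ in $G'$. The resulting digraph is weakly connected and has $\eta+1$ nodes, and the first halves form a packing of $K'$ cycles in it. Its arcs from $A$ are still acyclic, since a cycle through the merged node would come from a path in $A$ from $\nd$ to $\nb$. Now $(*)$ gives $K'\le(n-3)\mu$. \qed

\subsection{Proof of Lemma \ref{lem:path}}\label{sec:path}

Call $v\in\{\nd,\nb\}$ \emph{inner} if it lies on a heavy path from $\np$ to $\nq$. At least one of the two nodes is inner. Since the heavy arcs are acyclic, a heavy dock arc at an inner node $v$ is $\np\to v$ or $v\to\nq$. Such an arc is the first or last arc of some heavy path from $\np$ to $\nq$. Lemma~\ref{lem:exchange}~(iii) therefore shows that
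\begin{equation}\label{eq:inner}
e(h)\le\mu\quad\text{if station $h$ has a heavy dock arc at an inner node.}
\end{equation}

Below we use only the structure of the circulation, Lemma~\ref{lem:exchange}~(i) and (iii), inequality \eqref{eq:He}, and $0\le e(h)\le|\delta(h)|$. These facts and the desired conclusions are invariant under two operations. The first exchanges the names $\nd,\nb$. The second reverses all arcs, negates $\delta$, and exchanges the names $\np,\nq$. We may thus assume one of the following cases:
\begin{quote}
(Case 1) Both $\nb$ and $\nd$ are inner, and no arc $\nd\to\nb$ is heavy.\\
(Case 2) The node $\nb$ is inner, and no arc leaving $\nd$ is heavy.
\end{quote}
Indeed, if both nodes are inner, acyclicity lets us name them as in Case 1. If only one is inner, call it $\nb$. Then $\nd$ cannot have both an entering and a leaving heavy arc, for it would be inner too. After a reversal if necessary, Case 2 holds.

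In either case, fix a heavy path $R$ from $\np$ to $\nq$ through $\nb$. It has the form $\np\to\nb\to\nq$ or $\np\to\nb\to\nd\to\nq$. Let $i$ and $j$ be the distinct owners of its first and last arcs. For each $h\notin\{i,j\}$, distribute $e(h)$ over the dock arcs $a$ of $h$ in amounts $\eps(a)\in[0,w(a)]$. Set $\eps(a)=0$ on all other arcs. By \eqref{eq:He} and Lemma~\ref{lem:exchange}~(iii),
\begin{equation}\label{eq:charge}
H\le\mu+\sum_a\eps(a).
\end{equation}
On light arcs we have $\eps(a)\le w(a)\le\mu$. Together with \eqref{eq:inner}, this gives
\begin{equation}\label{eq:eps}
\eps(a)\le\mu\quad\text{for all $a$, except possibly for arcs of type $\ns\nd$ in Case 2.}
\end{equation}

We first bound $T(\nb)$ in both cases. By \eqref{eq:HW} and \eqref{eq:charge},
\[
T(\nb)=W_{\ns\nb}+W_{\nd\nb}\le\mu+\sum_a\eps(a)-W_{\ns\nd}+W_{\nd\nb}.
\]
Each station arc contributes at most $\mu$ to the right-hand side, and the bike arc contributes at most $\min\{\mu,|\beta|\}$. Moreover, three of these arcs contribute nothing. If $R$ has three arcs, take those. Otherwise take the two arcs of $R$ and the other arc of $j$, which has type $\nd\ns$ or $\nb\nd$. If all three are station arcs, then
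\[
T(\nb)\le\mu+(2n-3)\mu+\min\{\mu,|\beta|\}=\rho.
\]
If not, the bike arc lies on $R$ and is heavy, so $T(\nb)\le\mu+(2n-2)\mu=\rho$.

\medskip\noindent
[Case 1]\quad Applying both symmetry operations preserves Case 1 and exchanges $\nd$ with $\nb$. Hence $T(\nd)\le\rho$ as well. By \eqref{eq:charge} and \eqref{eq:eps},
\begin{equation}\label{eq:easy}
\|\delta\|_\infty\le H\le\mu+2(n-2)\mu=(2n-3)\mu,
\end{equation}
which implies the remaining assertions.

\medskip\noindent
[Case 2]\quad Here $R$ is $\np\to\nb\to\nq$, so $i$ and $j$ each own at most one arc leaving $\nd$. All arcs leaving $\nd$ are light, and thus $T(\nd)\le\rho$. If no station outside $\{i,j\}$ owns an arc of type $\ns\nd$, then \eqref{eq:easy} holds again and we are done.

Otherwise, let $k\notin\{i,j\}$ own such an arc. Its other arc has type $\ns\nb$ or $\nb\nd$, so no arc of $k$ leaves $\nd$. Counting the bike arc, the stations $i,j$, and the other $n-3$ stations, we get
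\begin{equation}\label{eq:Td}
T(\nd)\le\mu+2\mu+2(n-3)\mu=(2n-3)\mu.
\end{equation}
The sum of $\eps$ over the arcs of type $\ns\nd$ is at most $W_{\ns\nd}\le T(\nd)=W_{\nd\ns}+W_{\nd\nb}$. Hence \eqref{eq:charge} gives
\begin{equation}\label{eq:charge2}
H\le\mu+\sum_{a\text{ of type }\ns\nb,\ \nb\ns,\ \nd\ns}\eps(a)+W_{\nd\ns}+W_{\nd\nb}.
\end{equation}
On the right-hand side, arcs of types $\ns\nd$ and $\nb\nd$ contribute nothing. An arc of type $\nd\ns$ contributes at most $2\mu$, and any other arc at most $\mu$. Every station therefore contributes at most $3\mu$. The bike arc and station $k$ contribute at most $\mu$ each. So do $i$ and $j$, because $\eps$ vanishes on their arcs. Consequently,
\[
H\le5\mu+3(n-3)\mu=(3n-4)\mu.
\]

Finally, we bound $|\delta(h)|$ for an arbitrary station $h$. If $h$ has no heavy dock arc at $\nb$, then $|\delta(h)|\le\mu+T(\nd)\le(2n-2)\mu$ by \eqref{eq:Td}. Assume that it has one, so that $e(h)\le\mu$ by \eqref{eq:inner}.

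Suppose that $\delta(h)>0$. Then $\delta(h)$ equals $H$ minus the weights of the arcs of types $\ns\nd,\ns\nb$ of the other stations. Subtracting these weights from \eqref{eq:charge} cancels the corresponding terms $\eps(a)$. By \eqref{eq:eps}, we are left with
\[
\delta(h)\le\mu+e(h)+2(n-2)\mu\le(2n-2)\mu.
\]

Suppose that $\delta(h)<0$. Then $|\delta(h)|$ equals $H$ minus the weights of the arcs of types $\nd\ns,\nb\ns$ of the other stations. Subtract these weights from \eqref{eq:charge2}. Every arc of a station other than $h$ now contributes at most $\mu$. Station $h$ owns an arc of type $\nb\ns$, so it contributes at most $e(h)+\mu\le2\mu$. The contributions of $i,j,k$ and of the bike arc are still at most $\mu$ each. Hence
\[
|\delta(h)|\le5\mu+2(n-3)\mu=(2n-1)\mu,
\]
as required. \qed

\section{Proof of Lower Bounds}\label{sec:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

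We choose the two solutions first and construct the costs afterwards. The next lemma, proved in Section~\ref{sec:realize}, makes this possible. As before, $\mu=\lambda-1$.

\begin{lemma}\label{lem:realize}
Fix the constraints of $\Pi$, a feasible solution $(d,b)$ of $\Pi(\lambda)$, and a feasible solution $(d^*,b^*)$ of $\Pi$. Let $P\subseteq N$ be any set. Define station arcs as in Section~\ref{sec:outline}, assigning $P$ to $\np$ and $N\setminus P$ to $\nq$. Assume the following.
\begin{itemize}
\item[\rm(a)] Every feasible solution $(d',b')$ of $\Pi$ satisfies $b'(N)\le b(N)+\mu$ and $x'(P)\le x(P)+\mu$.
\item[\rm(b)] In some linear order of the four nodes with $\np$ before $\nq$ and $\nd$ before $\nb$, all heavy station arcs point forward.
\end{itemize}
Then there are multimodular costs for which $(d,b)$ and $(d^*,b^*)$ are the unique optimal solutions of $\Pi(\lambda)$ and $\Pi$, respectively.
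\end{lemma}

Let $\theta=10n\lambda$, and put $d(i)=b(i)=\theta$, $\ell(i)=0$, and $u(i)=2n\theta$ for all $i$. Table~\ref{tab:ex} gives four choices of $(d^*,b^*)$. In each of them, $d^*,b^*\ge0$, $x^*(N)=x(N)$, and $b^*(N)=b(N)+\mu$. Writing $\chi_i$ for the $i$th unit vector, we set $\bar b=b+\mu\chi_1$ and $\bar d=\bar x-\bar b$, with $\bar x$ specified below. Thus $B=b(N)+\mu$.

\begin{table}[ht]
\centering
\caption{The vectors $(d^*(i)-d(i),\,b^*(i)-b(i))$ in units of $\mu$. Station arcs not listed in the last column have weight $\mu$.}\label{tab:ex}
\medskip
\small
\begin{tabular}{c|cccc|l}
&$i=1$&$i=2$&$i=3$&$i\ge4$&possibly heavy arcs\\ \hline
E1&$(2n-4,-1)$&$(-n-1,-1)$&$(1,n)$&$(-1,-1)$&$\ns_1\to\nd$, $\nd\to\ns_2$, $\ns_3\to\nb$\\
E2&$(2-2n,-1)$&$(1,n)$&$(2,-1)$&$(2,-1)$&$\nd\to\ns_1$, $\ns_2\to\nb$\\
E3&$(-n,2n-1)$&$(1,-2)$&$(1,-2)$&$(1,-2)$&$\ns_1\to\nb$, $\nd\to\nb$\\
E4&$(1-2n,n)$&$(2,-1)$&$(2,-1)$&$(2,-1)$&$\nd\to\ns_1$, $\nd\to\nb$
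\end{tabular}
\end{table}

For E1, let $n\ge3$ and $P=N\setminus\{2,3\}$, and put
\[
\bar x(i)=\begin{cases}2\theta-8\lambda&(i\in P),\\ 2\theta+4(n-2)\lambda&(i=2,3),\end{cases}
\qquad\gamma=8(n-2)\lambda+\mu.
\]
Then $\bar x(N)=x(N)$. Both $x$ and $x^*$ are larger than $\bar x$ on $P$ and smaller than $\bar x$ on $\{2,3\}$; for station 3 this uses $n+1\le4(n-2)$. Since $x^*(P)=x(P)+\mu$, we get $g(x)=\gamma-\mu$ and $g(x^*)=\gamma$. So both solutions are feasible for DR.

Every feasible $x'$ satisfies $x'(P)-\bar x(P)\le g(x')\le\gamma$, which gives (a). Condition (b) holds for the order $\np,\nd,\nq,\nb$. Lemma~\ref{lem:realize} therefore applies, and
\[
\|x^*-x\|_1=\bigl((2n-5)+(n+2)+(n+1)+2(n-3)\bigr)\mu=(6n-8)\mu.
\]
For $\DR_\cL$, use the same data with $\cL=\{P\}$, $\ell_P=-\infty$, and $u_P=x(P)+\mu$. The problem $\DR'$ needs a small change of the costs, described in Section~\ref{sec:drprime}.

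For E2, E3, and E4, let $n\ge2$, $P=N$, $\bar x=x$, and $\gamma=2n\theta$. The $\ell_1$-distance constraint is then redundant, so these are instances of both DR and $\DR_\emptyset$. Condition (a) is immediate, and (b) holds for the order $\nd,\np,\nb,\nq$. We obtain
\[
\begin{array}{lll}
\text{E2:}&\|x^*-x\|_1=(4n-2)\mu,&\|x^*-x\|_\infty=(2n-1)\mu,\\
\text{E3:}&\|b^*-b\|_1=(4n-3)\mu,&\|b^*-b\|_\infty=(2n-1)\mu,\\
\text{E4:}&\|d^*-d\|_1=(4n-3)\mu,&\|d^*-d\|_\infty=(2n-1)\mu.
\end{array}
\]
This accounts for all the bounds in Theorem~\ref{thm:lower}.

\subsection{Proof of Lemma \ref{lem:realize}}\label{sec:realize}

For any $(d',b')$, express $(d'(i)-d(i),\,b'(i)-b(i))$ in the basis formed by the two directions of station $i$. This assigns an integer coordinate $\alpha(a)$ to each station arc $a$. The solution $(d,b)$ corresponds to $\alpha=0$, and $(d^*,b^*)$ corresponds to $\alpha=w$. Define
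\begin{equation}\label{eq:cost}
c(d',b')=\sum_a\Bigl(-\alpha(a)+M\cdot\operatorname{dist}\bigl(\alpha(a),[0,w(a)]\bigr)\Bigr),\qquad M=2+\sum_aw(a),
\end{equation}
where the sums run over the station arcs. Let $c_i$ consist of the two terms of station $i$.

Up to sign and an additive constant, each coordinate of station $i$ is one of $d'(i)$, $b'(i)$, and $x'(i)$. A convex function of one of these three linear forms satisfies \eqref{eq:mm}, because the form never takes opposite signs on adjacent directions. Thus each $c_i$ is multimodular.

The unique unconstrained minimizer of $c$ is $\alpha=w$, so $(d^*,b^*)$ is the unique optimal solution of $\Pi$. We have $c(d,b)=0$, whereas any point with $\alpha(a)\notin[0,w(a)]$ for some $a$ costs at least $M-1-\sum_aw(a)=1$.

An optimal solution $(d',b')$ of $\Pi(\lambda)$ therefore has $0\le\alpha\le w$. Its coordinates are multiples of $\lambda$, so they vanish on the light arcs. Extend $\alpha$ to a circulation by sending $b(N)-b'(N)$ from $\nd$ to $\nb$ and $x(P)-x'(P)$ from $\np$ to $\nq$. Both amounts are multiples of $\lambda$ and are at least $-\mu$ by (a), hence nonnegative. By (b), this nonnegative circulation uses only forward arcs, so it is zero. Thus $(d',b')=(d,b)$. \qed

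\subsection{The Extremal Instance for Problem $\DR'$}\label{sec:drprime}

The problem $\DR'$ is formed only when the optimal solution of $\DR_\emptyset$ violates the $\ell_1$-distance constraint. To arrange this in E1, modify \eqref{eq:cost} as follows. For the arc $\ns_1\to\nd$ of station 1 and the arc $\nd\to\ns_2$ of station 2, replace $[0,w(a)]$ by $[0,w(a)+1]$. Also increase $M$ by 2.

The unique optimal solution of $\DR_\emptyset$ is now $(d^\bullet,b^\bullet)=(d^*+\chi_1-\chi_2,\,b^*)$. It satisfies $g(x^\bullet)=\gamma+1$ and $P^\bullet=P$. The two modified arcs point forward, so the argument of Section~\ref{sec:realize} still shows that $(d,b)$ is the unique optimal solution of $\DR(\lambda)$.

Let $(d',b')$ be optimal for DR. As before, its coordinates lie in their intervals, so its cost is $-\sum_a\alpha(a)$. Extend $\alpha$ to a circulation by the possibly negative amounts $b'(N)-b(N)$ on $\nb\to\nd$ and $x'(P)-x(P)$ on $\nq\to\np$. The forward arcs form the path $\np\to\nd\to\nq\to\nb$. Every backward arc carries at most $\mu$, and for $(d^*,b^*)$ it carries exactly $\mu$. The flow on a forward arc is the sum of the backward flows across the corresponding cut of the order. Hence $\alpha\le w$, and optimality forces $\alpha=w$.

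Both $(d,b)$ and $(d^*,b^*)$ obey the sign constraints of $\DR'$. They are therefore the unique optimal solutions of $\DR'(\lambda)$ and $\DR'$, respectively. The proof of Theorem~\ref{thm:lower} is complete. \qed

\appendix
\section{Extremal Instances with User Dissatisfaction Functions}\label{sec:udf}

In the model of Raviv and Kolka \cite{RK}, as used in \cite{FHS}, a station faces a random finite sequence of rentals and returns. A rental fails if the station has no bike, and a return fails if it has no open dock. The \emph{user dissatisfaction function} is the expected number of failures as a function of the initial state $(d,b)\in\Z_+^2$.

\begin{proposition}
Theorem~\ref{thm:lower} remains true if every $c_i$ is required to be a user dissatisfaction function.
\end{proposition}

\begin{proof}
Put $U=D+B$ and $y^+=\max\{y,0\}$. Only states with $d+b\le U$ matter. On these states:
\begin{itemize}
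\item a sequence of $k$ returns causes $(k-d)^+$ failures;
\item a sequence of $k$ rentals causes $(k-b)^+$ failures;
\item a sequence of $U$ returns followed by $k$ rentals causes $U-d+(k-d-b)^+$ failures.
\end{itemize}
A convex function on $\{0,\dots,U\}$ is an affine function plus a nonnegative combination of the functions $y\mapsto(k-y)^+$. Each cost in Section~\ref{sec:lower} is a sum of convex functions of $d$, $b$, and $d+b$. It is therefore an affine function plus a nonnegative combination of the failure counts above.

Subtract $M'(d+b)$ from every $c_i$, with one sufficiently large constant $M'$. Since $x(N)$ is fixed, no optimal solution changes. Up to a constant, each affine part is now a nonnegative combination of $U-d$ and $U-b$, which are failure counts themselves. Drop the constants, and divide all costs by a common number so large that the coefficients at each station sum to at most 1. Use these coefficients as the probabilities of the corresponding sequences, and give the remaining probability to the empty sequence.
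\end{proof}

\end{document}
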